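# Minimax rates for high dimensional linear discrimination in stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian populations in $\mathbb R^p$ share an unknown Toeplitz covariance. Their means are at a fixed Mahalanobis distance and differ in at most $s$ coordinates, $2\le s\le p$. We observe $n\ge\log^7p$ vectors from each population. When the spectral density has a maximum to minimum ratio at most $K$, with $2\le K\le p$, we show that the minimax excess risk is of order
$$\min\Big\{1,\ \frac{s\log(ep/s)+K^{2/3}\log p}{n}\Big\}.$$
When the spectral density is a doubling weight with a fixed constant, the order is $\min\{1,s\log(ep/s)/n\}$, as if the noise were known to be white. This second case allows long memory and spectral zeros of finite order. No smoothness is assumed, and one rule without tuning parameters attains both rates. The upper bounds rest on a theorem that controls the cost of learning a Toeplitz covariance by the constant in a weighted Bernstein inequality, times a logarithm.

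## 1. Introduction

An observation $x\in\mathbb R^p$ comes with equal probabilities from $P_0=\mathcal N(\mu_0,C)$ or from $P_1=\mathcal N(\mu_1,C)$. A rule $g:\mathbb R^p\to\{0,1\}$ has error
$$\mathcal C(g)=\tfrac12\big(P_0(g=1)+P_1(g=0)\big).$$
Put $m=\mu_1-\mu_0$, $F=C^{-1}m$ and $\Delta^2=m^\top C^{-1}m$. The Bayes rule cuts $\mathbb R^p$ at the midpoint of the means by the hyperplane with normal $F$. Its error is $\mathcal C^*=\Phi(-\Delta/2)$. A rule $\hat g$ is learned from $n$ independent observations of each class and is judged by its excess risk $\mathbb E[\mathcal C(\hat g)-\mathcal C^*]$.

Girard [12] obtained the fast rate $\log(p)/n$ for sparse $m$ and diagonal $C$. He motivated diagonality by periodic stationary noise, which the Fourier basis decorrelates, and left non-diagonal covariances for later work. A finite record of a stationary process is usually not periodic, and its covariance is only Toeplitz. This paper determines when the fast rate survives for such noise, and what replaces it otherwise.

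Throughout, $p\ge4$ and $n\ge2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\|y\|_C^2=y^*Cy$, and $\kappa(C)$ for the condition number. The space of real symmetric $p\times p$ Toeplitz matrices is $\mathcal T$. An even, $2\pi$-periodic spectral density $f$ gives the matrix $T_p(f)$ with entries $\frac1{2\pi}\int e^{i(j-k)\theta}f(\theta)\,d\theta$. The letter $c$ denotes positive universal constants, and subscripts show any further dependence.

We identify $y\in\mathbb C^p$ with the polynomial $y(z)=\sum_{j=0}^{p-1}y_jz^j$. The *Bernstein constant* $\Lambda(C)$ is the least $\Lambda\ge1$ such that
$$\|y'\|_C^2\le\Lambda p^2\|y\|_C^2\qquad\text{for all }y\in\mathbb C^p. \tag{1}$$

Our main result is Theorem 3.1. Apart from a higher order remainder, not knowing $C$ costs at most $\Lambda(C)\log(p\kappa(C))/n$. For fixed $\Delta$, $s\ge2$ and $n\ge\log^7p$, it combines with the lower bounds of Proposition 2.1 to give the following minimax rates.

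1. If $\sup f\le K\inf f$ with $2\le K\le p$, the covariance contributes $K^{2/3}\log(p)/n$.
2. If $f$ is doubling with a fixed constant, it contributes only $\log(p)/n$, although $\kappa(C)$ may be a large power of $p$.

Bickel and Levina [3] studied discrimination for spectral densities bounded above and below. Their banded rules rely on smoothness of $f$, as do the Toeplitz estimation rates of Cai, Ren and Zhou [5]. The minimax theory of Cai and Zhang [6] requires a sparse $F$ and bounded eigenvalues, whereas here $F$ may be dense.

Without smoothness, Eldar, Li, Musco and Musco [9] obtain $\|\hat C-C\|\le\varepsilon\|C\|$ from about $\varepsilon^{-2}\log^2p$ observations. Inverting such an estimate requires $\varepsilon\approx1/K$, hence $K^2$ observations up to logarithms. They list estimation in the relative Loewner order as an open question. Tian and Yao [18] prove relative consistency for a class of long memory spectra.

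In array processing, an adaptive filter with an unstructured covariance needs about $2p$ training vectors [17], and the benefit of Toeplitz structure was studied in [10]. Local asymptotic minimax results in fixed dimension appear in [7]. None of these works gives the rates above.

Section 2 contains the lower bounds. Section 3 defines the rule and bounds its risk, and Section 4 concludes. Section 5 states the fundamental theorem and gives all the proofs.

## 2. Limits of all procedures when the noise is stationary

We consider three classes $\mathcal M$ of positive definite Toeplitz matrices and attach a number $\Lambda_*$ to each.

- **Spectral range $K$**, for $2\le K\le p^{3/2}$: the matrices $T_p(f)$ with $\sup f\le K\inf f$. Here $\Lambda_*=K^{2/3}$.
- **Doubling constant $D$**, for $D\ge4$: the matrices $T_p(f)$ with $\int_{2I}f\le D\int_If$ for every interval $I$, where $2I$ is the concentric interval of twice the length. Here $\Lambda_*=1$.
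- **Condition number $\kappa$**, for $2\le\kappa\le p$: the matrices $C\in\mathcal T$ with $\kappa(C)\le\kappa$. Here $\Lambda_*=\kappa$.

Fix $\Delta>0$ and $2\le s\le p$, and let
$$\mathcal R(\mathcal M)=\inf_{\hat g}\ \sup\ \mathbb E[\mathcal C(\hat g)-\mathcal C^*].$$
The infimum is over all rules, linear or not. The supremum is over $C\in\mathcal M$ and over the means with $\|m\|_0\le s$ and $m^\top C^{-1}m=\Delta^2$.

**Proposition 2.1.** *Let $n\ge\log^2p$ and let $\mathcal M$ be one of the three classes.*

1. *Even if $\mu_0$ and $\mu_1$ are given to the rule,*
$$\mathcal R(\mathcal M)\ge\frac1{c_\Delta}\min\Big\{1,\frac{\Lambda_*\log(1+p/\Lambda_*)}n\Big\}.$$
2. *Even if $C$ is given to the rule,*
$$\mathcal R(\mathcal M)\ge\frac1{c_\Delta}\min\Big\{1,\frac{s\log(ep/s)}n\Big\}.$$

**General comments.** Point 2 is the usual price of sparsity. Point 1 comes from the ends of the record. In the hard examples the first and last coordinates are nearly equal, and the signal lies in their difference. The noise in that difference has to be predicted from the other coordinates. This involves lags close to $p$, each of which occurs only a few times in a record.

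At $K=p^{3/2}$ or $\kappa=p$, the bound has order $\min\{1,p/n\}$. Stationarity alone therefore does not permit uniformly consistent discrimination when $p\ge n$, even with known means.

**Structural assumptions.** None of the classes imposes continuity on $f$. For a suitable $D$, the doubling class contains
$$f(\theta)=f_0(\theta)\prod_{k=1}^r|e^{i\theta}-e^{i\theta_k}|^{\gamma_k},\qquad\gamma_k>-1,$$
where the points $e^{i\theta_k}$ are distinct and $f_0$ is bounded above and below. This covers fractional Gaussian noise, seasonal long memory and over-differenced series.

## 3. Fast rate of convergence with an unknown Toeplitz covariance

Let $\bar\mu_0,\bar\mu_1$ be the empirical class means, $\bar m=\bar\mu_1-\bar\mu_0$ and $\bar\mu=(\bar\mu_0+\bar\mu_1)/2$. Orthonormal contrasts within each class give $n-1$ independent $\mathcal N(0,C)$ vectors. We call those of class 0 part A and those of class 1 part B. The two parts, $\bar m$ and $\bar\mu$ are independent. Put $\ell=\log(np)$.

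**Definition of the procedure.** For a positive definite $W$ and a symmetric $S$, define
$$\mathrm{LS}_W(S)=\operatorname*{argmin}_{B\in\mathcal T}\|W^{-1/2}(S-B)W^{-1/2}\|_F,\qquad d(W)=\Big\|\sum_{i=1}^pA_i^2\Big\|,$$
where $(A_i)$ is any Frobenius orthonormal basis of $W^{-1/2}\mathcal TW^{-1/2}$. The sum does not depend on the basis, and $1\le d(W)\le p$.

A *stage with weight $W$* takes the next $\lceil\sqrt{n(d(W)+\ell^4)}\rceil$ unused vectors of part A. It returns $\mathrm{LS}_W(S)$, where $S$ is their empirical second moment matrix.

*Step 1: choice of a weight.* Let $C_0$ be the output of a stage with weight $W_0=I$. For $j=1,2,\dots$ put
$$\lambda_j=2^{-j}\|C_0\|,\qquad W_j=C_{j-1}+\lambda_jI.$$
If $C_{j-1}\succeq\lambda_jI$, stop and set $W=W_j$. Otherwise let $C_j$ be the output of a stage with weight $W_j$. If part A runs out, or some $W_j$ is not positive definite, set $W=I$.

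*Step 2: covariance.* Let $\hat C=\mathrm{LS}_W(S_B)$, where $S_B$ is the empirical second moment matrix of part B. Replace $\hat C$ by $I$ if it is not positive definite.

*Step 3: dimensionality reduction.* With $\operatorname{pen}(k)=64k\log(ep/k)/n$ and $\operatorname{pen}(0)=0$, let
$$\hat m\in\operatorname*{argmin}_{u\in\mathbb R^p}\Big\{|\hat C^{-1/2}(\bar m-u)|^2+\operatorname{pen}(\|u\|_0)\Big\}.$$
The rule is $\hat g(x)=\mathbf 1\{\langle\hat F,x-\bar\mu\rangle\ge0\}$ with $\hat F=\hat C^{-1}\hat m$.

Weighted least squares for structured covariances is classical [1, 15]. Step 1 follows the idea of recursive preconditioning in [14], and the penalty is of the type studied in [4]. Steps 1 and 2 take polynomially many arithmetic operations. Step 3 is a search over subsets.

**Theoretical result and comments.** Put $\Gamma_j=C+2^{-j}\|C\|I$ and
$$\bar d=\Big(\sum_{j\ge0:\ 2^j<2\kappa(C)}\sqrt{d(\Gamma_j)+\ell^4}\Big)^2.$$

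**Theorem 3.1.** *Let $C\in\mathcal T$ be positive definite, $\|m\|_0\le s$ and $m^\top C^{-1}m=\Delta^2$.*

1. *With $\Lambda=\Lambda(C)$ and $L=\log(p\kappa(C))$,*
$$\mathbb E[\mathcal C(\hat g)-\mathcal C^*]\le c_\Delta\Big\{\frac{s\log(ep/s)+\Lambda L}{n}+\Big(\frac{\bar d}{n}\Big)^7\Big\},\qquad \bar d\le c(\Lambda L+\ell^4)L^2.$$
2. *If $C$ belongs to one of the three classes and $n\ge\log^7p$, then*
$$\mathbb E[\mathcal C(\hat g)-\mathcal C^*]\le c_\Delta\,\frac{s\log(ep/s)+\Lambda_*\log p}{n}.$$
*For the doubling class the constant also depends on $D$.*

**Corollary 3.2.** *If $n\ge\log^7p$ and $\Lambda_*\le p^{1-\varepsilon}$ for some $\varepsilon>0$, then for each of the three classes*
$$\mathcal R(\mathcal M)\asymp\min\Big\{1,\frac{s\log(ep/s)+\Lambda_*\log p}{n}\Big\},$$
*with constants depending only on $\Delta$, $\varepsilon$ and, for the doubling class, $D$.*

The corollary follows from Proposition 2.1 and Theorem 3.1. Without the restriction on $\Lambda_*$, the two bounds differ by at most a factor of order $\log p$.

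*Comments about point 1.* The condition number enters only through its logarithm. Ill-conditioning is thus harmless as long as (1) holds with a moderate constant.

*Comments about point 2.* The rule does not use $s$, $\Delta$ or the class. Under the same assumptions, the proof also gives the whitening bound
$$\mathbb E\min\big\{1,\|C^{-1/2}\hat CC^{-1/2}-I\|^2\big\}\le c\,(\Lambda_*\log p+\ell^4)/n,$$
again with $c$ depending on $D$ in the doubling case. If $m$ is known, one may take $\hat m=m$. The term $s\log(ep/s)$ then disappears and $m$ need not be sparse.

## 4. Conclusions

For $n\ge\log^7p$, the fast rate of diagonal discrimination extends to stationary noise with a doubling spectral density. If only the range $K\le p$ of the density is controlled, the covariance costs $K^{2/3}\log(p)/n$, and no rule does better in order. Two cases remain open: sample sizes below $\log^7p$, and the exact logarithmic factor when $\Lambda_*=p^{1-o(1)}$. The proof uses a quadrature formula on the circle, so stationary fields in higher dimension will need another argument.

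## 5. Proofs

### 5.1 Fundamental theorem

**Theorem 5.1.** *Every positive definite $C\in\mathcal T$ satisfies*
$$d(C)\le c\,\Lambda(C)\log(p\kappa(C)).$$

**Comments.**

1. The Fisher information of one observation in the direction $B\in\mathcal T$ is $\frac12\|C^{-1/2}BC^{-1/2}\|_F^2$. Hence $d(C)$ is a Cramér–Rao constant for the relative error in the worst direction. Its analogue for circulant matrices is at most 1.

2. Give $\mathcal T$ the Euclidean norm $\|W^{-1/2}BW^{-1/2}\|_F$. Then $d(W)$ is the supremum, over real $y$ with $\|y\|_W=1$, of the trace of the quadratic form $B\mapsto|W^{-1/2}By|^2$. Comparing the forms and norms involved gives
$$a^{-1}W\preceq W'\preceq aW\quad\Longrightarrow\quad d(W')\le a^4d(W). \tag{2}$$

3. The next lemma links the theorem to the three classes.

**Lemma 5.2.**

*(a) $\Lambda(C)\le\kappa(C)$, and $\Lambda(C+\lambda I)\le\Lambda(C)$ for $\lambda\ge0$.*

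*(b) If $\sup f\le K\inf f$, then $\Lambda(T_p(f))\le3K^{2/3}$ and $\kappa(T_p(f))\le K$.*

*(c) If $f$ has doubling constant $D$, then $\Lambda(T_p(f))\le c_D$ and $\kappa(T_p(f))\le p^{c_D}$.*

*Proof.* (a) Both claims follow from $|y'|\le p|y|$.

(b) Assume $1\le f\le K$. The eigenvalues of $T_p(f)$ then lie in $[1,K]$. By taking real and imaginary parts of $y(e^{i\theta})$, it is enough to prove the Bernstein inequality for a real trigonometric polynomial $u$ of degree less than $p$.

Let $\eta>0$ and $E=\{|u|<\eta|u'|\}$. The median of the three functions $-\eta u'^2$, $uu'$ and $\eta u'^2$ is Lipschitz and periodic. Its derivative is $u'^2+uu''$ on $E$, and $\pm2\eta u'u''$ almost everywhere off $E$. This derivative integrates to zero, so
$$\int_Eu'^2\le2\eta\int|u'u''|\le2\eta p^3\int u^2 .$$
Therefore
$$\int u'^2f\le K\int_Eu'^2+\eta^{-2}\int u^2f\le(2K\eta p^3+\eta^{-2})\int u^2f.$$
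Take $\eta=K^{-1/3}/p$.

(c) Mastroianni and Totik [16, Theorem 4.1] prove that $\int u'^2f\le c_Dp^2\int u^2f$ for trigonometric polynomials of degree at most $p$. This bounds $\Lambda$.

For the condition number, let $M=\sup_\theta|y(e^{i\theta})|$, so that $|y|\le M\le\sqrt p\,|y|$. By the classical Bernstein inequality, $|y(e^{i\theta})|\ge M/2$ on some interval of length $1/p$. By doubling, this interval carries a fraction at least $D^{-\lceil\log_2(2\pi p)\rceil}$ of $\int f$. Thus $\int|y(e^{i\theta})|^2f$ lies between $p^{-c_D}|y|^2\int f$ and $p|y|^2\int f$. ∎

### 5.2 Proof of Theorem 3.1

The proof has four steps.

**Step 1: one least squares fit.** Let $W$ be fixed with $C\preceq5W$. Let $S$ be the empirical second moment matrix of $\nu\le n$ independent $\mathcal N(0,C)$ vectors, and put $E=W^{-1/2}(\mathrm{LS}_W(S)-C)W^{-1/2}$ and $d=d(W)$. We claim that
$$\mathbb E[E^2]\preceq\frac{50d}{\nu}I,\qquad \mathbb E\|E\|^{28}\le c\Big(\frac{d+\ell^4}{\nu}\Big)^{14}\quad\text{if }\nu\ge d. \tag{3}$$

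Since $C\in\mathcal T$,
$$E=\frac1\nu\sum_{k=1}^\nu\sum_i\big(\xi_k^\top A_i\xi_k-\mathbb E\,\xi_k^\top A_i\xi_k\big)A_i,$$
where the $\xi_k$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\preceq5I$. The coefficients of the $A_i$ have covariance matrix $\big(\frac2\nu\operatorname{tr}A_i\Sigma A_j\Sigma\big)_{ij}\preceq\frac{50}\nu I$. This proves the first claim.

For the second, introduce independent copies $\xi_k'$ and use
$$\xi^\top A\xi-\xi'^\top A\xi'=(\xi+\xi')^\top A(\xi-\xi').$$
The vectors $\xi+\xi'$ and $\xi-\xi'$ are independent, with covariance at most $10I$. By Jensen's inequality,
$$\mathbb E\|E\|\le\frac{10}\nu\,\mathbb E\|Y\|,\qquad Y=\sum_k\sum_i(g_k^\top A_ig_k')A_i,$$
with independent standard Gaussian vectors $g_k,g_k'$.

We apply the following result [2, Theorem 2.5]. Let $Y$ be a $p\times p$ matrix which is bilinear in two independent standard Gaussian vectors of length $M$. Its coefficients form a tensor with two Gaussian indices and two matrix indices. Let $\sigma$ be the largest operator norm of a flattening that separates the matrix indices. Let $v$ be the largest norm of a flattening with both matrix indices on one side and at least one index on the other. Then
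$$\mathbb E\|Y\|\le c\big(\sigma+v\log^2(p+M)\big).$$

Our tensor is $\delta_{kk'}\sum_i(A_i)_{ab}(A_i)_{rt}$, with Gaussian indices $(k,a)$ and $(k',b)$, matrix indices $r,t$, and $M=\nu p$. Up to symmetry there are four flattenings, whose norms follow from orthonormality of the $A_i$.

- With row index $r$, the Gram matrix is $\nu\sum A_i^2$, and the norm is $\sqrt{\nu d}$.
- With row indices $(k,a),r$, the matrix is $I_\nu\otimes\sum A_i\otimes A_i$. Its norm is at most $d$ by Cauchy–Schwarz.
- With row indices $(k,a),(k',b)$, the norm is $\sqrt\nu$.
- With row index $(k,a)$, the Gram matrix is $I_\nu\otimes\sum A_i^2$, and the norm is $\sqrt d$.

For $\nu\ge d$ we obtain $\mathbb E\|E\|\le c\sqrt{(d+\ell^4)/\nu}$. The moments of a Gaussian chaos of degree two with values in a normed space are equivalent up to universal constants [8, Section 3.2]. This proves (3). In particular, whether or not $\nu\ge d$,
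$$\mathbb P(\|E\|>1/20)\le c\big((d+\ell^4)/\nu\big)^{14}. \tag{4}$$

**Step 2: the covariance estimate.** We may assume $\bar d\le n/c$ for a large $c$, since otherwise the risk bound of point 1 is trivial. Apart from its default outputs the procedure is scale equivariant, so we also assume $\|C\|=1$.

Say that stage $j$ succeeds if $-\Gamma_j/8\preceq C_j-C\preceq\Gamma_j/8$. Suppose that stages $0,\dots,j-1$ succeed. Then $\frac34\le\|C_0\|\le\frac54$. Since $\Gamma_{j-1}\preceq2\Gamma_j$, we get
$$\tfrac12\Gamma_j\preceq W_j\preceq\tfrac32\Gamma_j. \tag{5}$$
This also holds for $j=0$. By (2), (4) and (5), stage $j$ uses at most $c\sqrt{n(d(\Gamma_j)+\ell^4)}$ vectors. Conditionally on the past, it fails with probability at most $c((d(\Gamma_j)+\ell^4)/n)^7$.

Success of stage $j-1$ means that
$$\tfrac78C-\tfrac14 2^{-j}I\preceq C_{j-1}\preceq\tfrac98C+\tfrac142^{-j}I .$$
The left inequality shows that the stopping test is passed as soon as $2^j\ge2\kappa(C)$. Thus a run without failure uses at most $c\sqrt{n\bar d}\le n-1$ vectors. The right inequality shows that, whenever the test is passed, $C\succeq\frac492^{-j}I$. By (5) the selected weight then satisfies $\frac12C\preceq W\preceq5C$.

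Put $E_C=C^{-1/2}\hat CC^{-1/2}-I$. Let $\mathcal G$ be the event that all stages succeed and that the fit on part B has $\|E\|\le1/20$. On $\mathcal G$ we have $\|E_C\|\le1/4$ and $E_C=O^\top EO$. Here $O=W^{1/2}C^{-1/2}$ depends only on part A, and $\|O\|^2\le5$. By (2), $d(W)\le c\,d(C)$ and $d(C)\le c\bar d$. Applying (3) and (4) conditionally on part A gives
$$\mathbb P(\mathcal G^c)\le c\Big(\frac{\bar d}n\Big)^7,\qquad
\mathbb E[E_C^2\mathbf 1_{\mathcal G}]\preceq\frac{c\,d(C)}nI,\qquad
\mathbb E[\|E_C\|^2\mathbf 1_{\mathcal G}]\le c\,\frac{d(C)+\ell^4}n. \tag{6}$$

**Step 3: the excess risk.** Condition on parts A and B, and work on $\mathcal G$. The vector $\xi=\hat C^{-1/2}(\bar m-m)$ is centred Gaussian with covariance at most $\frac8{3n}I$. For a set $J$ of coordinates, let $\Pi_J$ be the orthogonal projection on $\hat C^{-1/2}\mathbb R^{J\cup\operatorname{supp}m}$. Comparing the criterion at $\hat m$ and at $m$ gives
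$$\tfrac12|\hat C^{-1/2}(\hat m-m)|^2\le\operatorname{pen}(s)+\max_J\big\{2|\Pi_J\xi|^2-\operatorname{pen}(|J|)\big\}.$$
We have $\mathbb E\exp(\frac{3n}{32}|\Pi_J\xi|^2)\le2^{(s+|J|)/2}$. By Jensen's inequality, the maximum has expectation at most
$$\frac{64}{3n}\log\sum_{k=0}^p\binom pk2^{(s+k)/2}(ep/k)^{-3k}\le\frac{cs}n .$$
Now
$$C^{1/2}(\hat F-F)=C^{1/2}\hat C^{-1}(\hat m-m)-(I+E_C)^{-1}E_C\,C^{-1/2}m .$$
Together with (6), this yields
$$\mathbb E\big[\|\hat F-F\|_C^2\mathbf 1_{\mathcal G}\big]\le c\,\frac{s\log(ep/s)+\Delta^2d(C)}n. \tag{7}$$

As in [12], we pass to the risk through the angle $\alpha$ between $\hat F$ and $F$ for the norm $\|\cdot\|_C$. If $\hat F\neq0$, then
$$\mathcal C(\hat g)=\tfrac12\sum_\pm\Phi\big(-\tfrac\Delta2\cos\alpha\pm\delta\big),\qquad
\delta=\frac{\langle\hat F,\bar\mu-\mathbb E\bar\mu\rangle}{\|\hat F\|_C}\sim\mathcal N\Big(0,\frac1{2n}\Big).$$
Since $|\Phi'|\le1$ and $|\Phi''|\le1$,
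$$\mathcal C(\hat g)-\mathcal C^*\le\Delta(1-\cos\alpha)+\delta^2\le\frac2\Delta\|\hat F-F\|_C^2+\delta^2 .$$
The final bound also holds when $\hat F=0$, with $\delta=0$. The risk bound of point 1 follows from (6), (7) and Theorem 5.1. The bound on $\bar d$ follows from Theorem 5.1 and Lemma 5.2(a), because $\kappa(\Gamma_j)\le\kappa(C)$.

**Step 4: the three classes.** In each class $\log\kappa(C)\le c\log p$, where $c$ may depend on $D$ in the doubling case. So $\Lambda L\le c\Lambda_*\log p$, and the sum defining $\bar d$ has at most $c\log p$ terms. Keep the normalization $\|C\|=1$.

- In the condition number class, $\Lambda(\Gamma_j)\le1+2^j$.
- In the spectral range class, $\sup f\le K\inf f\le K/\kappa(C)$. The density $f+2^{-j}$ therefore has range at most $2^{j+1}K/\kappa(C)$, and $\Lambda(\Gamma_j)\le c(2^jK/\kappa(C))^{2/3}$.
- In the doubling class, $\Lambda(\Gamma_j)\le c_D$.

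Summing a geometric series in the first two cases, we obtain $\bar d\le c(\Lambda_*\log p+\ell^6)$ in all three.

We may assume $\Lambda_*\log p\le n$. Since $n\ge\log^7p$, we have $\ell^{42}\le cn^6$. Hence $(\bar d/n)^7\le c\Lambda_*\log(p)/n$. This proves point 2, and (6) gives the whitening bound. ∎

### 5.3 Proof of Theorem 5.1

Normalize $\|C\|=1$ and write $\kappa=\kappa(C)$, $\Lambda=\Lambda(C)$ and $L=\log(p\kappa)$. Since $d(C)\le p$, we may assume $p\ge32L$.

Fix a real $y$ with $\|y\|_C=1$. We have to bound the trace of
$$q(B)=|C^{-1/2}By|^2$$
on $\mathcal T$, equipped with the squared norm $N(B)=\|C^{-1/2}BC^{-1/2}\|_F^2$. We shall count the eigenvalues of $q$ above each level.

**Step 1: quadrature nodes.** By the Carathéodory–Fejér representation, in the form of Szegő quadrature [13], there are distinct points $x_1,\dots,x_p$ on the unit circle and weights $a_i>0$ such that
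$$u^*Cw=\sum_ia_i\,w(x_i)\overline{u(x_i)}\qquad(u,w\in\mathbb C^p).$$
Put $R(z)=\prod_i(z-x_i)$ and $v_i=a_i|R'(x_i)|^2$. The polynomials
$$u_i(z)=\frac{R(z)}{\sqrt{a_i}\,R'(x_i)(z-x_i)}$$
form an orthonormal basis for $\|\cdot\|_C$. Hence, for $|\zeta|<1$,
$$k(\zeta):=\max_{\|w\|_C=1}|w(\zeta)|^2=|R(\zeta)|^2\sum_i\frac1{v_i|x_i-\zeta|^2}. \tag{8}$$

We have $1\le k(\zeta)\le p\kappa$ and $k(0)=\sum1/v_i$. For $|\zeta|\le1-1/p$, the sum in (8) lies between $k(0)/4$ and $p^2k(0)$. Thus the harmonic function $\log|R|$ is bounded in absolute value by $2L$ on that disc. The gradient estimate for harmonic functions gives
$$|R'(\zeta)/R(\zeta)|\le8L/h\qquad\text{when }h:=1-|\zeta|\ge2/p.$$
Moreover,
$$\sum_i\frac{1-|\zeta|^2}{|x_i-\zeta|^2}=p-2\operatorname{Re}\frac{\zeta R'(\zeta)}{R(\zeta)} .$$
Writing $\omega_i=h^2/|x_i-\zeta|^2\le1$, we conclude that
$$\tfrac14ph\le\sum_i\omega_i\le\tfrac32ph\qquad\text{when }h\ge32L/p. \tag{9}$$

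**Step 2: approximate division.** Fix $\zeta$ with $h\ge32L/p$ and define
$$\varepsilon(\zeta)=\sum_ia_i\omega_i\Big(\Lambda|y(x_i)|^2+\frac{|y'(x_i)|^2}{p^2}\Big).$$
We claim that there is a polynomial $w_\zeta$ of degree at most $p-2$ such that
$$\|y-(z-x)w_\zeta\|_C^2\le c_1\varepsilon(\zeta)\qquad\text{whenever }|x-\zeta|\le5h, \tag{10}$$
where $c_1$ is universal.

Put $\gamma=y(\zeta)/R(\zeta)$ and $r=(y-\gamma R)/(z-\zeta)$. This is a polynomial of degree less than $p$, and $r(x_i)=y(x_i)/(x_i-\zeta)$. Hence
$$h^2\|r\|_C^2=\sum_i a_i\omega_i|y(x_i)|^2.$$
Differentiation gives $\gamma R'=y'-r-(z-\zeta)r'$. Evaluate this identity at the nodes and sum the squared moduli with weights $a_i\omega_i$. Applying (1) to $r$, and using $h\ge1/p$, we get
$$|\gamma|^2\sum_i\omega_iv_i\le3\Big(\sum_ia_i\omega_i|y'(x_i)|^2+\|r\|_C^2+h^2\|r'\|_C^2\Big)\le6p^2\varepsilon(\zeta).$$
By (8), Cauchy–Schwarz and (9),
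$$\frac{|y(\zeta)|^2}{k(\zeta)}=\frac{|\gamma|^2h^2}{\sum\omega_i/v_i}\le\frac{|\gamma|^2h^2\sum\omega_iv_i}{(\sum\omega_i)^2}\le96\,\varepsilon(\zeta).$$

There is therefore a polynomial $g$ of degree less than $p$ with $g(\zeta)=y(\zeta)$ and $\|g\|_C^2\le96\varepsilon(\zeta)$. Take $w_\zeta=(y-g)/(z-\zeta)$. Then
$$y-(z-x)w_\zeta=\frac{x-\zeta}{z-\zeta}\,y+\frac{z-x}{z-\zeta}\,g .$$
At $z=x_i$, the two fractions have moduli at most $5\sqrt{\omega_i}$ and $6$. This proves (10).

**Step 3: one linear condition serves many nodes.** For $B\in\mathcal T$ there is a linear functional $\mathcal L_B$ on trigonometric polynomials of degree less than $p$ such that $u^*Bw=\mathcal L_B(w\bar u)$. On the unit circle,
$$(z-x_i)/\overline{(z-x_i)}=-zx_i.$$
Thus, for every $i$, the number $u_i^*B[(z-x_i)w_\zeta]$ is a multiple of $\mathcal L_B(zw_\zeta\bar R)$.

Suppose that $B$ satisfies the single complex linear condition
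$$\mathcal L_B(zw_\zeta\bar R)=0. \tag{11}$$
Then $u_i^*By=u_i^*B[y-(z-x_i)w_\zeta]$ for all $i$. By (10) and Cauchy–Schwarz,
$$|u_i^*By|^2\le c_1\varepsilon(\zeta)\,|C^{-1/2}Bu_i|^2\qquad\text{whenever }|x_i-\zeta|\le5h. \tag{12}$$
Since the vectors $C^{1/2}u_i$ are orthonormal, we also have
$$q(B)=\sum_i|u_i^*By|^2,\qquad N(B)=\sum_i|C^{-1/2}Bu_i|^2. \tag{13}$$

**Step 4: counting eigenvalues.** Let $J\ge0$ be the largest integer with $2^{-J}\ge32L/p$. For $0\le j\le J$, divide the circle into $2^j$ dyadic arcs. For an arc $Q$ of level $j$ with centre $z_Q$, put $\zeta_Q=(1-2^{-j})z_Q$ and $\varepsilon_Q=c_1\varepsilon(\zeta_Q)$.

Every point of $Q$ is within $5\cdot2^{-j}$ of $\zeta_Q$. By (9), an arc of level $J$ therefore contains at most $cL$ nodes. At each level, $\sum_Q4^{-j}|z-\zeta_Q|^{-2}\le c$ uniformly for $|z|=1$. With (1), this gives
$$\sum_{Q\text{ of level }j}\varepsilon_Q\le c\Lambda. \tag{14}$$

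Fix $t\in(0,1)$. Call an arc heavy if $\varepsilon_Q>t$, and light otherwise. Impose the following linear conditions on $B$:

- condition (11) at $\zeta_Q$, for the arc of level 0 and for both children of every heavy arc of level less than $J$;
- the condition $u_i^*By=0$, for every node in a heavy arc of level $J$.

Each remaining node lies in a largest light arc. That arc has level 0 or has a heavy parent, so (12) applies to the node with a factor at most $t$. By (13), $q(B)\le tN(B)$ on the subspace so defined.

The number of eigenvalues of $q$ above $t$ is at most the real codimension of this subspace, which is at most
$$2+4\,\#\{Q:\varepsilon_Q>t\}+cL\,\#\{Q\text{ of level }J:\varepsilon_Q>t\}.$$
All eigenvalues of $q$ lie in $[0,1]$. Integrating over $t$ and using (14), we find
$$\operatorname{tr}q\le2+c\Lambda(J+1)+c\Lambda L\le c\Lambda L. \qquad ∎$$

### 5.4 Proof of Proposition 2.1, point 1

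Fix $\tau\in(0,1]$. Put $q=\lfloor p/2\rfloor$ and
$$d_\tau=\sum_{j=1}^{q-1}\frac1{1+j\tau}\ge\frac{\log(1+p\tau)}{10\tau}.$$
We construct a family on which every rule has maximal excess risk at least $c_\Delta^{-1}\min\{1,d_\tau/n\}$.

Let $c_0>0$ be a small universal constant. The constants $c$ below do not depend on it. Define
$$\epsilon^2=\frac{c_0}{\max(n,d_\tau)},\qquad\epsilon_j^2=\frac{\epsilon^2}{j+1/\tau},\qquad v=\sum_{j=1}^{q-1}\epsilon_j^2=c_0\tau\min\Big\{1,\frac{d_\tau}n\Big\}.$$

**Step 1: the family.** Let $b=(b_1,\dots,b_{q-1})$, and put $b_j=0$ for $j\ge q$. Consider the Hankel matrix
$$G=(b_{i+k})_{1\le i,k<q}=\sum_jb_jG_j.$$
Here $\|G_j\|\le1$ and $\|G_j\|_F^2\le j$. We restrict $b$ by $|b_j|\le\epsilon_j$ and $\|G\|\le1/100$, and define
$$\beta=(I-G)^{-1}b,\qquad b_0=1-\tau-b^\top\beta,\qquad H=(b_{i+k})_{0\le i,k<q}.$$
For small $c_0$, both $|b|$ and $|\beta|$ are at most $2\sqrt v\le\sqrt\tau/100$.

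For $x=(x_0,x')$ we then have
$$x^\top(I-H)x=\tau x_0^2+(x'-x_0\beta)^\top(I-G)(x'-x_0\beta)\ge\tfrac\tau2|x|^2.$$
Also $\|H-(1-\tau)e_0e_0^\top\|\le1/6$. Consequently
$$I+H\succeq\tfrac56I,\qquad\|H\|\le1-\tfrac\tau2,\qquad\text{and }\|H\|\le\tfrac16\text{ if }\tau=1. \tag{15}$$

Let $C_b\in\mathcal T$ have the value 1 at lag 0, the value $b_j$ at lag $p-1-j$ for $0\le j<q$, and zero at the other lags. If $X\sim\mathcal N(0,C_b)$, the vectors
$$X^\pm=\big((X_i\pm X_{p-1-i})/\sqrt2\big)_{0\le i<q}$$
are independent, with covariances $I\pm H$. For odd $p$, the middle coordinate is an independent standard Gaussian variable.

Write $X^-=(U,Z)$ with $U$ scalar. Given $Z$, the variable $U$ has law $\mathcal N(\theta,\tau)$, where $\theta=-\beta^\top Z$. Let the class means shift $U$ by $\pm\Delta\sqrt\tau/2$ and leave the other new coordinates unchanged. These means do not depend on $b$, they satisfy $\|m\|_0=2$, and their Mahalanobis distance is $\Delta$.

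**Step 2: membership of the classes.** By (15), $\kappa(C_b)\le4/\tau$, and $\kappa(C_b)\le2$ if $\tau=1$. For the condition number class, take $\tau=\min\{1,4/\kappa\}$.

We next construct a spectral density. Let $g$ be an even bounded positive function on the circle, with Fourier coefficients $\hat g(0)=1$ and $\hat g(1)=\rho\ge\|H\|$. Reversing the rows of $H$ gives the lower triangular Toeplitz matrix with first column $(b_{q-1},\dots,b_0)$.

The Carathéodory–Schur theorem states that the first column of a lower triangular Toeplitz contraction begins the Taylor series of an analytic function bounded by 1 in the disc. So there is such a function $\varphi$ with
$$\rho\varphi(z)=b_{q-1}+b_{q-2}z+\dots+b_0z^{q-1}+O(z^q).$$
Averaging with $\overline{\varphi(\bar z)}$, we may assume that its coefficients are real.

Extend $g$ harmonically to the disc. Let $f$ be the boundary function of the bounded harmonic function
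$$g(z^{p-q}\varphi(z))=1+2\operatorname{Re}\sum_{k\ge1}\hat g(k)\big(z^{p-q}\varphi(z)\big)^k .$$
Since $2(p-q)\ge p$, the terms with $k\ge2$ do not affect lags below $p$. Hence $T_p(f)=C_b$. Moreover $f$ is even and $\inf g\le f\le\sup g$.

Choose
$$g(e^{it})=\frac\tau4+\Big(1-\frac\tau4\Big)\frac{\pi}{\sqrt\tau}\mathbf 1\{|t|\le\sqrt\tau\},\qquad |t|\le\pi.$$
Then $\rho=(1-\frac\tau4)\frac{\sin\sqrt\tau}{\sqrt\tau}\ge1-\frac\tau2$, and the range of $g$ is at most $14\tau^{-3/2}$. When $\tau=1$ we use instead $g(e^{it})=1+\frac13\cos t$, which has $\rho=\frac16$ and range 2.

For the spectral range class, take $\tau=\min\{1,(14/K)^{2/3}\}$. For the doubling class, take $\tau=1$, since range 2 implies doubling constant at most 4. In all three cases $1/\tau\ge\Lambda_*/6$, so $d_\tau\ge c^{-1}\Lambda_*\log(1+p/\Lambda_*)$.

**Step 3: a prior.** First let the $b_j/\epsilon_j$ be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. The matrix Khintchine inequality and $n\ge\log^2p$ give
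$$\mathbb E\|G\|\le c\sqrt{v\log p}\le c\,\epsilon\log p\le c\sqrt{c_0}.$$
Let $\chi$ equal 1 on $[0,\frac1{200}]$, vanish beyond $\frac1{100}$, and be linear in between. Multiply the density of $b$ by $\chi(\|G\|)^2$ and normalize. For small $c_0$, the mass before normalization is at least $1/2$.

The resulting prior is Lipschitz and is supported in our family. Since $\|G\|$ is 1-Lipschitz in each $b_j$, its Fisher information in coordinate $j$ is at most $c/\epsilon_j^2$.

Writing $\partial_j=\partial/\partial b_j$, we have
$$\partial_j\beta=(I-G)^{-1}(e_j+G_j\beta). \tag{16}$$
Thus $|\partial_j\beta|\le2$, $|\partial_jb_0|\le1$, $\|\partial_jH\|\le2$ and $\|\partial_jH\|_F^2\le j+2$. Add the contributions of $X^+$, of $Z$, and of $U$ given $Z$. The information about $b_j$ in one labelled observation is then at most
$$c(j+1/\tau)\le c/(n\epsilon_j^2).$$

**Step 4: the threshold is uncertain.** From now on, $U$, $Z$ and $\theta$ refer to the observation to be classified. Let $V$ consist of all its new coordinates except $U$. It contains $Z$ and is independent of the label. Let $\mathcal O$ consist of $V$ and the learning set.

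We use the argument of the van Trees inequality [11], with weights depending on the data. Let $S_j$ be the derivative in $b_j$ of the logarithm of the joint density of $(b,\mathcal O)$, and put
$$S=\sum_j\epsilon_j^2Z_jS_j.$$
Integration by parts in $b$ gives $\mathbb E[S\mid\mathcal O]=0$. It also gives, by (16),
$$\mathbb E[\theta S]=\sum_j\epsilon_j^2\,\mathbb E\big[e_j^\top(I-G)\partial_j\beta\big]=v,$$
because row $j$ of $G_j$ is zero.

To bound $\mathbb ES^2$, write $S_j=S_j'+S_j''$. Here $S_j'$ comes from the prior and the learning set, and $S_j''$ comes from $V$. Given $b$, the vector $Z$ is independent of the $S_j'$ and has covariance at most $2I$. By Step 3,
$$\mathbb E\Big(\sum_j\epsilon_j^2Z_jS_j'\Big)^2\le2\sum_j\epsilon_j^4\,\mathbb E S_j'^2\le cv .$$

Given $b$, let $\xi$ be the standardized version of $V$. Then
$$Z_j=\alpha_j^\top\xi,\qquad S_j''=\tfrac12(\xi^\top M_j\xi-\operatorname{tr}M_j).$$
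The Gram matrix of the $\alpha_j$ is at most $2I$. By (15) and Step 3, $\|M_j\|\le c$ and $\|M_j\|_F^2\le cj$. The Hermite expansion of $\sum\epsilon_j^2Z_jS_j''$ has components of degrees three and one only. Its second moment is therefore at most
$$c\Big\|\sum_j\epsilon_j^2\,\alpha_j\otimes M_j\Big\|_F^2+\Big|\sum_j\epsilon_j^2M_j\alpha_j\Big|^2\le c\sum_jj\epsilon_j^4+cv^2\le cv .$$
Hence $\mathbb ES^2\le cv$, and Cauchy–Schwarz gives
$$\mathbb E\operatorname{Var}(\theta\mid\mathcal O)\ge v^2/\mathbb ES^2\ge v/c.$$

Let $b'$ be a conditionally independent copy of $b$ given $\mathcal O$, with threshold $\theta'$, and put $\delta=(\theta-\theta')/\sqrt\tau$. Then
$$\mathbb E\delta^2\ge\frac v{c\tau},\qquad \mathbb E\delta^4\le\frac{16\,\mathbb E\theta^4}{\tau^2}\le c\Big(\frac v\tau\Big)^2.$$
Since $v/\tau\le c_0$, a small enough $c_0$ ensures that
$$\mathbb E\big[\delta^2\mathbf 1\{|\delta|\le1\}\big]\ge\mathbb E\delta^2-\mathbb E\delta^4\ge\frac v{c\tau}. \tag{17}$$

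**Step 5: from the threshold to the risk.** Given $\mathcal O$, any rule is a function of $t=U/\sqrt\tau$. Let $\phi$ be the standard Gaussian density and put
$$\psi(t)=\tfrac12|\phi(t-\Delta/2)-\phi(t+\Delta/2)|.$$
Under $b$, the conditional excess risk is the integral of $\psi(t-\theta/\sqrt\tau)$ over the set where the rule differs from the Bayes rule. We have $\psi(t)\ge|t|/c_\Delta$ on $[-1,1]$.

At each point between the two thresholds, the rule differs from one of the two Bayes rules. When $|\delta|\le1$, its conditional excess risks under $b$ and $b'$ therefore add up to at least $\delta^2/c_\Delta$. The pairs $(b,\mathcal O)$ and $(b',\mathcal O)$ have the same law. By (17), the excess risk averaged over the prior is at least
$$\frac{v}{c_\Delta\tau}=\frac{c_0}{c_\Delta}\min\Big\{1,\frac{d_\tau}n\Big\}.\qquad ∎$$

### 5.5 Proof of Proposition 2.1, point 2

This is a standard argument; compare [6]. Take $C=I$, which belongs to every class, and $\mu_1=-\mu_0=m/2$ with $|m|=\Delta$. The excess risk of a rule is the standard Gaussian integral of
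$$e^{-\Delta^2/8}|\sinh(\langle m,x\rangle/2)|$$
over the set where it differs from the Bayes rule. For two such vectors $m,m'$, integrate over the wedge on which their Bayes rules disagree. This shows that the two excess risks of any rule add up to at least $|m-m'|^2/c_\Delta$.

By the Varshamov–Gilbert bound, there are $M\ge2$ unit vectors $u\in\mathbb R^{p-1}$ with at most $s-1$ non-zero entries and mutual distances at least $1/2$, where $\log M\ge c^{-1}s\log(ep/s)$. Put
$$m_u=\Delta\big(\sqrt{1-\eta^2},\,\eta u\big).$$
The Kullback–Leibler divergences between the corresponding laws of the learning set are at most $n\Delta^2\eta^2$.

Choose $\eta^2=c_\Delta^{-1}\min\{1,\log(M)/n\}$ with $c_\Delta$ large. By Fano's lemma, or the two-point bound when $M=2$, every estimator of $u$ errs with probability at least $1/c$ for some $u$. Apply this to the estimator that selects the $u$ under which $\hat g$ has the smallest excess risk. When it errs, the true excess risk is at least $\eta^2/c_\Delta$. ∎
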